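\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage[authoryear]{natbib}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\T}{\mathbb T}
\newcommand{\calS}{\mathcal S}
\newcommand{\calG}{\mathcal G}
\newcommand{\calV}{\mathcal V}
\newcommand{\calK}{\mathcal K}
\newcommand{\ind}{\mathbf 1}
\newcommand{\weak}{\rightsquigarrow}
\newcommand{\bt}{\bm\theta}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Worst-Case Size of Specification Tests for\\ Dyadic Regression Models}
\author{Claude}
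\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At the 5\% level, the envelope specification test of Hounyo, Lin, and Song (2026) can reject a correct linear dyadic regression with limiting probability 25.8\%, 73.3\%, or 89.0\% when the standard deviation of the node effects is one, four, or ten times that of the dyad noise. These limits arise along nulls that approach a degenerate null. The worst-case size is one for both the Kolmogorov-Smirnov and the Cram\'er-von Mises statistic, and no constant multiple of the critical value lowers it. We then ask what any test can achieve. Suppose outcomes are bounded, covariates have finite support, dyad noise is present, and the level is below one half. A test can control size near a degenerate null and keep the local power of the exactly calibrated test if and only if the residual process has a Gaussian limit. Otherwise, that power forces size at least one half. Finally, in one nonlinear model with three parameters, we construct local alternatives that the envelope test detects with probability arbitrarily close to one, although they are arbitrarily close to the null in total variation. In this model, every test with the local power of the envelope test has worst-case size one.
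\end{abstract}

\section{Introduction}

A recurring question about dyadic outcomes is whether a binary attribute of the two nodes enters additively, or whether sharing the attribute also matters. The additive specification is a linear regression with one testable restriction. Its error is commonly modeled as two node effects plus dyad noise. This elementary setting already separates pointwise from uniform validity of specification tests.

\citet{hls}, hereafter HLS, construct Kolmogorov-Smirnov (KS) and Cram\'er-von Mises (CvM) tests for parametric dyadic regressions. They use a corrected first-order bootstrap when node variation dominates and an augmented second-order bootstrap under degeneracy. For an unknown dependence structure they recommend the \emph{envelope test}, which uses the larger critical value. Their Theorem~6 controls its size at a fixed null distribution. We study whether this guarantee extends to nearby null distributions, either for the envelope test or for any other test with comparable power. Our results do not contradict their pointwise theorems.

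Our first contribution is to show that the envelope test has worst-case size one in the linear model described above. HLS observe that parameter estimation can cancel the node interaction in the statistic. We show that the cancellation also occurs in the node averages, but not in the dyad covariance that the correction subtracts. The excess subtraction can hide a first-order variance component completely. Both bootstraps then converge to the same Gaussian law, while the true variance is an arbitrary multiple of theirs. Adding the critical values, inflating them, or choosing between them does not help. The subtraction is the one that underlies the variance estimators of \citet{fg}, \citet{cgm}, and \citet{asa}.

Our second contribution is a lower bound for all tests at every degenerate null with bounded outcomes and a non-Gaussian limit. A test that attains the local power of a fixed critical value in the limit problem has size at least one half near that null. With finitely supported covariates and dyad noise, we also prove a converse. Subtracting the covariance that remains after cancellation gives exact local size, with no loss of power, whenever the limit is Gaussian.

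Our third contribution shows that the conservativeness of the envelope test does not avoid this conflict. We give a single regression model with three parameters in which the envelope test has local power close to one against alternatives where every uniformly valid test has power close to its level, or less. The construction makes the norm of a non-Gaussian limit almost constant. An arbitrarily small change in the node distribution, which no test can reliably detect, then decides whether a rejection is correct.

The closest impossibility result is Proposition~4.1 of \citet{menzel}, which rules out uniformly consistent estimation of the law of a two-way clustered mean; see also \citet{hl}. \citet{hlsw} bound the efficiency cost of uniformly \emph{exact} coverage, and \citet{leminh} obtains uniform Gaussian approximation by averaging over blocks. Conservative procedures with uniform guarantees appear in \citet{ddg25}, \citet{hl}, and, for empirical processes, \citet{bands}. \citet{ddg25} also point out difficulties with multiple hypotheses and nonlinear estimators. Our lower bounds require neither exactness nor consistent estimation of a distribution, so they apply to conservative tests. We use the drifting-sequence approach of \citet{ag} and the change-of-measure argument behind Le Cam's analysis of superefficiency \citep[Chapters 6--8]{vdv}. \citet{am} study the related problem of testing a curved null in a Gaussian experiment. Our examples build on the cancellation and curvature examples in Section~D.5 of HLS.

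Section~\ref{sec:setup} defines the tests and local size. Section~\ref{sec:first} gives the local expansion and the linear example. Section~\ref{sec:second} gives the bounds for all tests. Sections~\ref{app:expansion}--\ref{app:zeroone} of the supplement contain the proofs.

\section{Model Setup}\label{sec:setup}

\subsection{Sampling and regression model}

For $1\le i<j\le n$ we observe $(Y_{ij},X_{ij})=\tau(U_i,U_j,U_{ij})$. The node variables $U_i$ and dyad variables $U_{ij}$ form two independent i.i.d.\ collections, and $\tau$ is symmetric in its first two arguments. Let $\Pn$ denote the average over the $N_n=n(n-1)/2$ dyads. For a symmetric array $z_{ij}$, write $\bar z_i=(n-1)^{-1}\sum_{j\ne i}z_{ij}$. The hypothesis is
\[
H_0:\quad E[Y\mid X]=m(X,\bt)\ \text{a.s., for some }\bt\in\Theta\subset\R^p.
\]
When it holds at $\bt_*$, put $\varepsilon=Y-m(X,\bt_*)$. Let $\bm g(X)$ and $\bm H(X)$ be the gradient and Hessian of $m$ in $\bt$ at $\bt_*$, and let $\bm Q=E[\bm g\bm g^\top]$. With $\preceq$ denoting the coordinatewise order, the weights and marks of HLS are
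\[
q_x(X)=\ind\{X\preceq x\}-E[\bm g\ind\{X\preceq x\}]^\top\bm Q^{-1}\bm g(X),
\qquad r_{ij}(x)=\varepsilon_{ij}q_x(X_{ij}).
\]

\begin{assumption}[Degenerate baseline]\label{ass:base}
(i) $Y$ is bounded, $X$ lies in a compact rectangle, and $\Theta$ is compact.
(ii) Near $\Theta$, $m$ has three continuous derivatives in $\bt$, and $m$ and these derivatives are uniformly bounded.
(iii) $H_0$ holds at exactly one $\bt_*\in\Theta$, this point is interior, and $\bm Q$ is nonsingular.
(iv) $E[r_{12}(x)\mid U_1]=0$ for every $x$.
\end{assumption}

\begin{assumption}[Finite support and dyad noise]\label{ass:finite}
The support $\calS$ of $X$ is finite, $|\calS|>p$, and $E[\Var(Y_{12}\mid X_{12},U_1,U_2)\mid X_{12}=s]>0$ for every $s\in\calS$.
\end{assumption}

We call a data-generating process satisfying both assumptions a \emph{regular baseline}. The simulations and the application in HLS all have finitely supported covariates. Every regular baseline satisfies the quantile condition in their Theorem~6(ii), by Lemma~\ref{lem:basic} of the supplement. Throughout, $E$ refers to the baseline unless stated otherwise.

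\subsection{Statistics and critical values}

Let $\widehat{\bt}$ be the least-squares estimator and $\widehat R_n(x)=\Pn[\widehat\varepsilon\ind\{X\preceq x\}]$. Put $\|z\|=\sup_x|z(x)|$ for KS and $\|z\|^2=\int z^2\,dF_X$ for CvM. The statistic $T_n$ is the sample version of $\|\widehat R_n\|$. For KS, the maximum runs over a grid of marginal empirical quantiles satisfying Assumption~3 of HLS. For CvM, the integral uses the empirical distribution, and we take the square root. Each result below applies to either statistic.

Under Assumption~\ref{ass:finite}, the distinct KS grid points form, with probability tending to one, the product $\calG$ of the marginal supports. We then regard a function of $x$ as a vector in $\R^{\calG}$, with Euclidean norm $|\cdot|$.

Define
\[
\bm v_i=\bm Q^{-1}E[\bm g(X_{ij})\varepsilon_{ij}\mid U_i],\qquad
\bm d_i(x)=E[\bm g(X_{ij})q_x(X_{ij})\mid U_i],\qquad
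\bm C(x)=E[\bm Hq_x],
\]
and, for all $i,j$, including $i=j$,
\begin{equation}\label{eq:h}
h_{ij}(x)=2\{\bm d_i(x)^\top\bm v_j+\bm d_j(x)^\top\bm v_i+\bm v_i^\top\bm C(x)\bm v_j\}.
\end{equation}
A hat means that $\bt_*$ is replaced by $\widehat{\bt}$, $E$ by $\Pn$, and $E[\,\cdot\mid U_i]$ by the average over the dyads containing $i$. Let $\widetilde r_{ij}=\widehat r_{ij}-\Pn\widehat r$, let $\widehat\psi_i$ be its node average, and set
\[
\widehat S=\frac4{n^2}\sum_i\widehat\psi_i\widehat\psi_i^\top,\qquad
\widehat V=\frac1{N_n}\Pn[\widetilde r\,\widetilde r^{\,\top}].
\]
The \emph{corrected} draw has law $N(0,[\widehat S-\widehat V]_+)$. Here the matrix is indexed by the evaluation points of the statistic, with repetitions. The symbol $[\cdot]_+$ denotes a nearest positive-semidefinite matrix in the entrywise maximum norm, with ties broken by the Frobenius norm. The \emph{uncorrected} draw has law $N(0,\widehat S)$. The \emph{augmented} draw of HLS can be written as
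\begin{equation}\label{eq:aug}
R_n^*=\frac1{N_n}\sum_{i<j}\xi_i\xi_j\widetilde r_{ij}-\frac1{n^2}\sum_{i,j}\xi_i\xi_j\widehat h_{ij},
\qquad \xi_i\stackrel{\rm iid}{\sim}N(0,1).
\end{equation}

Fix $\alpha\in(0,1)$. Let $c_{C,n}$ and $c_{A,n}$ be the conditional $1-\alpha$ quantiles of the statistic computed from the corrected and augmented draws.\footnote{We work with exact conditional quantiles. If the number of simulated draws diverges, the simulated quantile lies between the exact quantiles at levels $1-\alpha\pm o(1)$ with probability tending to one, and the conclusions are the same.} The augmented test rejects if $T_n>c_{A,n}$. The envelope test rejects if $T_n>\max\{c_{C,n},c_{A,n}\}$.

\subsection{Local sequences and worst-case size}

A \emph{local sequence} changes a baseline in the following way. Each $U_i$ has density $1+a(U_i)/\sqrt n$ relative to its baseline law, and the outcome is replaced by
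\begin{equation}\label{eq:local}
Y_{ij}+\frac{w_{ij}}{\sqrt n}+\frac{f_n(X_{ij})}{n}.
\end{equation}
The function $a$ is bounded and has mean zero; we write $a_i=a(U_i)$. The array $w_{ij}=w(U_i,U_j,U_{ij})$ is bounded and symmetric, with $E[w\mid X]=0$. The functions $f_n$ converge uniformly to a bounded $f$. Put
\[
\ell_i(x)=E[w_{ij}q_x(X_{ij})\mid U_i],\qquad \mu_f(x)=E[f(X)q_x(X)].
\]
The sequence is a \emph{local null} if $H_0$ holds for all large $n$. It is a \emph{local alternative} if $a=0$, $w=0$, and $\mu_f\ne0$.

The \emph{local power} of a test is the lower limit of its rejection probability along a local alternative. Its \emph{local size} at a baseline is the supremum, over local nulls, of the upper limit of its rejection probability. Its \emph{worst-case size} in a regression model is the supremum of local size over regular baselines. Tests may be randomized. Worst-case size is a lower bound for the usual uniform asymptotic size over any class that contains these sequences.

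\section{First-Order Inference near Degeneracy}\label{sec:first}

\subsection{A local expansion}

Define the \emph{net mark}, its node interaction, and the bias by
\[
k_{ij}=r_{ij}-h_{ij},\qquad \kappa=E[k_{12}\mid U_1,U_2],\qquad b=-E[h_{11}].
\]
Then $E[k_{12}\mid U_1]=0$. Write $\kappa[a]=E[a_1a_2\kappa]$. Expand $\kappa=\sum_{j,l}\kappa_{jl}\phi_j(U_1)\phi_l(U_2)$ in an orthonormal basis of centered node functions. Lemma~10 of HLS, which builds on \citet{ddg21}, states that at the baseline $n\widehat R_n$ converges weakly, and $nR_n^*$ converges conditionally in probability, to
\begin{equation}\label{eq:limit}
\T=b+\sum_{j,l}\kappa_{jl}(Z_jZ_l-\ind\{j=l\})+\mathbb G.
\end{equation}
The $Z_j$ are independent standard normals. The process $\mathbb G$ is independent of them and centered Gaussian, with twice the covariance of $k_{12}-\kappa$. We normalize by $n$ where HLS use $\sqrt{N_n}$. The limit is Gaussian exactly when $\kappa=0$. Let $c_\alpha$ be the $1-\alpha$ quantile of $\|\T\|$.

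\begin{proposition}[Local expansion]\label{prop:local}
Along every local sequence at a regular baseline:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $n\widehat R_n=b+\mu_f+2n^{-1/2}\sum_i\ell_i+n\Pn k+o_p(1)$.
\item $\sum_i|\widehat\psi_i-\bar k_i-n^{-1/2}\ell_i|^2=o_p(1)$ and $n^2\widehat V\to_p2E[r_{12}r_{12}^\top]$.
\item $nR_n^*\weak\T$ conditionally in probability, and $nc_{A,n}\to_pc_\alpha$.
\item If the sequence is a local null, then $\mu_f+2E[a_1\ell_1]+\kappa[a]=0$.
\item If $\kappa=0$, then, with $\Sigma=4E[\ell_1\ell_1^\top]+2E[k_{12}k_{12}^\top]$,
\[
n\widehat R_n\weak N(b+\mu_f+2E[a_1\ell_1],\Sigma),\qquad
n^2(\widehat S-\widehat V)\to_p\Sigma-2E[h_{12}h_{12}^\top].
\]
\end{enumerate}
\end{proposition}

The statistic and the node averages depend on $k$, but the correction depends on $r$. Part (v) gives the resulting error. Part (iii) shows that the augmented draw cannot compensate, since its limit does not involve $\ell$.

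\subsection{Overrejection in a linear model}

Let $A_i,A_i',B_i$, and $\eta_{ij}$ be independent symmetric signs. Take $X_{ij}=B_i+B_j$, $m(X,\bt)=\theta_0+\theta_1X$, $\Theta=[-1,1]^2$, and
\begin{equation}\label{eq:linear}
Y_{ij}=\sigma\Big\{\lambda(A_i+A_j)+\eta_{ij}+\frac{\omega}{\sqrt n}(A_i'+A_j')B_iB_j\Big\},
\qquad \sigma>0,\quad\lambda,\omega\ge0.
\end{equation}
The last term gives each node a small preference for or against partners of its own type. These preferences have mean zero, so $H_0$ holds for every $n$. The case $\omega=0$ is the cancellation example of HLS. Let $\Phi$ be the standard normal distribution function and $z=\Phi^{-1}(1-\alpha/2)$.

\begin{theorem}[Worst-case size in linear regression]\label{thm:linear}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Under \eqref{eq:linear}, the rejection probability of the envelope test converges to
\begin{equation}\label{eq:size}
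2\Phi\left(-z\sqrt{\frac{1+2\max\{\omega^2-\lambda^2,0\}}{1+2\omega^2}}\right).
\end{equation}
This exceeds $\alpha$ whenever $\lambda,\omega>0$. Its maximum over $\omega$ is $2\Phi(-z/\sqrt{1+2\lambda^2})$. The worst-case size is therefore one.
\item Consider a test that rejects if $nT_n>F_n(nc_{C,n},nc_{A,n})$. Suppose that a subsequence of the functions $F_n$ is uniformly bounded on a neighborhood of some point $(s,s)$ with $s>0$. Then this test also has worst-case size one.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\caption{Limiting null rejection probability of the 5\% envelope test, from \eqref{eq:size}}
\label{tab:size}
\begin{tabular}{ccccc}
\toprule
$\lambda$&$\omega=0$&$\omega=\lambda/2$&$\omega=\lambda$&$\omega=2\lambda$\\
\midrule
1&0.050&0.110&0.258&0.084\\
4&0.050&0.514&0.733&0.089\\
10&0.050&0.784&0.890&0.090\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:size} shows substantial distortion when node effects and dyad noise have equal variance. The example has no rare types or heavy tails, and the residual process has a Gaussian limit. For $\omega>0$, every member of the sequence belongs to the nondegenerate case, where the test is pointwise exact.

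\begin{remark}
Part (ii) covers sums, constant multiples of the maximum, and rules that select one of the two critical values on the basis of their sizes. If each $F_n$ is nondecreasing in both arguments and the boundedness condition fails, then $F_n(s,s)\to\infty$ for all $s>0$. Such a test has zero local power under independent dyads, where both normalized critical values have a positive limit.
\end{remark}

\section{Second-Order Lower Bounds}\label{sec:second}

Theorem~\ref{thm:linear} concerns particular critical values. We now allow arbitrary tests.

\subsection{A bound at every non-Gaussian baseline}

By Proposition~\ref{prop:local}, the augmented test has local power $P\{\|\T+\mu_f\|>c_\alpha\}$ at a regular baseline. This is the power of the statistic with its exact limiting critical value. The next result uses this benchmark with any constant in place of $c_\alpha$. It permits continuous covariates.

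\begin{theorem}[Size forced by a fixed critical value]\label{thm:half}
Suppose Assumption~\ref{ass:base} holds. Suppose $\kappa(x)\ne0$ for some $x$ in the KS case, or for a set of $x$ with positive $F_X$ measure in the CvM case. Let $c<\infty$. If a test has local power at least $P\{\|\T+\mu_f\|>c\}$ along every local alternative, then its local size at this baseline is at least $1/2$.
\end{theorem}

The test may be designed with full knowledge of the baseline. The proof changes the node distribution along a leading eigenfunction of the net interaction. This turns a local alternative into a local null, and the benchmark power is too high relative to the distance between the two.

\subsection{Attainability under a Gaussian limit}

Let $\widehat k_{ij}=\widetilde r_{ij}-\widehat h_{ij}$ and $\widehat b=-n^{-1}\sum_i\widehat h_{ii}$. Define the \emph{net draw} to have law
\begin{equation}\label{eq:net}
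N\Big(\widehat b/n,\ \big[\widehat S-N_n^{-1}\Pn(\widehat k\,\widehat k^\top)\big]_+\Big).
\end{equation}
It changes the subtracted term and retains the bias. We combine it with a conservative rule for non-Gaussian limits.

\begin{algorithm}[Net test]\label{alg:net}
\leavevmode
\begin{enumerate}[label=\arabic*.,leftmargin=*]
\item Compute $\widehat s^{\,2}=\sum_i|\widehat\psi_i|^2$ and $\widehat\nu^2=\Pn|\widehat k|^2$. Let $\widehat\Lambda$ be the largest operator norm, over $x\in\calG$, of the $n\times n$ matrices $(\widehat k_{ij}(x))$ with zero diagonal.
\item If $\widehat\Lambda>n^{7/8}$ and $\widehat s\le n^{1/4}$, reject when $|n\widehat R_n-\widehat b|>6(\widehat s+\widehat\nu)/\alpha$.
\item Otherwise, reject when $T_n$ exceeds the $1-\alpha$ quantile of the statistic computed from \eqref{eq:net}.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Local validity of the net test]\label{thm:net}
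At every regular baseline, the net test has local size at most $\alpha$, and its local power tends to one as $\|\mu_f\|\to\infty$. If $\kappa=0$, its rejection probability converges to $\alpha$ along every local null, and its local power equals that of the augmented test.
\end{theorem}

Step 2 uses a crude constant. Its purpose is to show that local size control is compatible with detection at the rate $n^{-1}$. The condition on $\widehat s$ sends nondegenerate nulls to Step 3. Theorems~\ref{thm:half} and~\ref{thm:net} together give the following characterization.

\begin{corollary}[When size control has no cost]\label{cor:iff}
Let $\alpha<1/2$ and fix a regular baseline. There is a test with local size at most $\alpha$ and at least the local power of the augmented test along every local alternative if and only if $\T$ is Gaussian.
\end{corollary}

\subsection{The power of the envelope test}

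The envelope test rejects less often than the augmented test, so Theorem~\ref{thm:half} leaves open whether its power can be retained. We show that all of that power can be lost.

Let $X\in[0,1]^2$ and $\Theta=[-1,1]^3$. For integers $l\ge0$, put $x_l=(1-2^{-l})(\frac12,\frac12)$. Define
\begin{equation}\label{eq:model}
\begin{gathered}
m(x_0,\bt)=-\theta_3^2,\qquad m(x_l,\bt)=\theta_l\quad(l=1,2,3),\\
m(x_{2l+4},\bt)=-m(x_{2l+5},\bt)=(\theta_1\cos l+\theta_2\sin l)^2\quad(l\ge0),
\end{gathered}
\end{equation}
and let $m=0$ at all other covariate values.

\begin{theorem}[Power that no valid test can retain]\label{thm:zeroone}
Fix either statistic, $\epsilon\in(0,1)$, and $K\ge1$. In model \eqref{eq:model} there are a regular baseline and a bounded $f$ with the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The envelope test has local power at least $1-\epsilon$ against $Y_{ij}+f(X_{ij})/n$. The same holds if it uses the uncorrected draw in place of the corrected draw.
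\item For each $t\in(0,K]$, the law of the sample under the alternative $Y_{ij}+tf(X_{ij})/n$ is within total variation distance $\epsilon$ of its law under a local null, for all large $n$.
\end{enumerate}
Hence a test with local size at most $\alpha$ has local power at most $\alpha+\epsilon$ against each of these alternatives. Any test that has at least the local power of the envelope test at every regular baseline of \eqref{eq:model} has worst-case size one.
\end{theorem}

\begin{remark}
The mechanism is easiest to see for KS. Cancellation between curvature and a node interaction produces a large constant $c$. Apart from a small noise term, the relevant coordinates of the limit under the alternative are
\[
c+\pi\{\gamma^2u_1^2-(u_1Z_1+u_2Z_2)^2\},
\]
where $\pi>0$ and $(u_1,u_2)$ runs over a fine net of the unit circle. The baseline has $\gamma=0$, and the maximum is then essentially $c$. Any $\gamma\ne0$ raises it, because some direction is nearly orthogonal to $(Z_1,Z_2)$. Yet shifting the mean of $Z_1$ by only $\gamma$ restores the null. For CvM, many node interactions offset the fluctuation of the curvature term and again make the norm almost constant.
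\end{remark}

\section{Conclusion}

The pointwise size guarantee of the envelope test does not extend to neighborhoods of degenerate nulls. At regular baselines with a Gaussian limit, the failure can be repaired without loss of power by subtracting the covariance of the net mark and retaining the bias. With a non-Gaussian limit, the power of the augmented test forces local size at least one half. In model \eqref{eq:model}, even the lower power of the envelope test forces worst-case size one.

The values close to one require dyad noise that is small relative to node variation, and model \eqref{eq:model} is constructed for the purpose. Theorem~\ref{thm:net} controls local size for finitely supported covariates. We do not prove its uniform validity over all baselines, or determine whether the constant one half in Theorem~\ref{thm:half} is the best that holds at every baseline.

\clearpage
\appendix
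\numberwithin{equation}{section}
\begin{center}\large\textbf{Supplementary Materials}\end{center}

Section~\ref{app:expansion} proves the local expansion. Section~\ref{app:linear} treats the linear model. Section~\ref{app:half} proves Theorems~\ref{thm:half} and~\ref{thm:net}, and Section~\ref{app:zeroone} proves Theorem~\ref{thm:zeroone}.

\section{Local Expansion of the Statistic and the Draws}\label{app:expansion}

\subsection{Preliminary facts}

Write $\pi_s=P(X=s)$. For variables indexed by nodes, $z_i=O_2(t_n)$ means $n^{-1}\sum_i|z_i|^2=O_p(t_n^2)$. If $z_{ij}$ is a bounded, centered, symmetric function of $(U_i,U_j,U_{ij})$, variance calculations give
\begin{equation}\label{eq:hoeffding}
\Pn z=\frac2n\sum_iE[z_{ij}\mid U_i]+O_p(n^{-1}),\qquad
\bar z_i=E[z_{ij}\mid U_i]+O_2(n^{-1/2}).
\end{equation}
If also $E[z_{12}\mid U_1]=0$, then distinct dyads are uncorrelated, and
\begin{equation}\label{eq:second}
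E|n\Pn z|^2=\frac{2n}{n-1}E|z_{12}|^2,\qquad
E\sum_i|\bar z_i|^2=\frac n{n-1}E|z_{12}|^2.
\end{equation}
Orthant indicators span the functions on $\calS$. Assumption~\ref{ass:base}(iv) therefore gives
\begin{equation}\label{eq:cells}
E[\varepsilon_{12}\ind\{X_{12}=s\}\mid U_1]=\pi_s\bm g(s)^\top\bm v_1,\qquad s\in\calS.
\end{equation}
The log likelihood ratio for the change in the node law is
\begin{equation}\label{eq:lr}
L_n=\sum_i\log(1+a_i/\sqrt n)=n^{-1/2}\sum_ia_i-\tfrac12Ea_1^2+o_p(1).
\end{equation}
The two laws of the latent variables are thus mutually contiguous. Statements of the form $o_p$ or $O_p$ need only be proved for $a=0$.

Let $\calV\subset\R^{\calG}$ be the span of the vectors $(q_x(s))_{x\in\calG}$, $s\in\calS$. It contains $b$, $\mu_f$, $\ell_i$, and $k_{ij}$, and it is nonzero because $|\calS|>p$.

\begin{lemma}[Quantiles and matrix projection]\label{lem:basic}
At a regular baseline:
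\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $W\in\calV$ is independent of $\mathbb G$, the distribution function of $\|W+\mathbb G\|$ is continuous, and strictly increasing on $[0,\infty)$.
\item The corrected and net draws agree at repeated evaluation points.
\item For symmetric $M$ and $\Sigma\succeq0$, $\|[M]_+-\Sigma\|_{\max}\le2\|M-\Sigma\|_{\max}$. For evaluation points $x$ and $y$,
\begin{equation}\label{eq:diag}
[\widehat S-\widehat V]_+(x,x)\le\widehat S(x,x)+\max_y\widehat V(y,y)-\widehat V(x,x).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Each element of $\calV$ has the form $x\mapsto\sum_{s\preceq x}\rho_s$. If it vanishes on $\calS$, induction along $\preceq$ gives $\rho=0$. Hence both choices of $\|\cdot\|$ are norms on $\calV$. For $q=\sum_xt_xq_x$, the variance of $t^\top\mathbb G$ is at least $2E[q(X)^2\Var(Y\mid X,U_1,U_2)]$. This is positive unless $t\perp\calV$. Thus $W+\mathbb G$ has a positive density on $\calV$.

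(ii) As noted by HLS, averaging the rows and columns that belong to repeated points preserves positive semidefiniteness and does not increase the maximum-norm error. It lowers the Frobenius norm unless it leaves the matrix unchanged.

(iii) The first bound holds because $\Sigma$ is a candidate in the projection. The matrix $\widehat S$ is a candidate for $[\widehat S-\widehat V]_+$, with error $\|\widehat V\|_{\max}=\max_y\widehat V(y,y)$. This gives \eqref{eq:diag}.
\end{proof}

\subsection{Least squares on finitely many cells}

The next lemma is a deterministic counterpart of Proposition~1 of HLS. We apply it to both sample and population moments.

\begin{lemma}[Residual expansion]\label{lem:ls}
Let $\pi'_s=\pi_s+O(n^{-1/2})$ and $y_s=\pi_s\bm g(s)^\top\bm\delta+O(n^{-1})$, where $\bm\delta=O(n^{-1/2})$. Put $\rho_s(\bt)=y_s-\pi'_s\{m(s,\bt)-m(s,\bt_*)\}$, and let $\bt'$ minimize $\sum_s\rho_s(\bt)^2/\pi'_s$ over $\Theta$. Then $\bt'=\bt_*+\bm\delta+O(n^{-1})$ and
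\[
\sum_{s\preceq x}\rho_s(\bt')=\sum_sq_x(s)y_s-\Big\{\sum_s\pi'_sq_x(s)\bm g(s)\Big\}^\top\bm\delta-\frac12\bm\delta^\top\bm C(x)\bm\delta+O(n^{-3/2}).
\]
The same statement holds with $O_p$ in place of $O$.
\end{lemma}

\begin{proof}
We have $\rho(\bt_*+\bm\delta)=O(n^{-1})$, so minimality gives $\rho(\bt')=O(n^{-1})$. Thus $m(s,\bt')-m(s,\bt_*+\bm\delta)=O(n^{-1})$ on $\calS$. Compactness and uniqueness of $\bt_*$ imply $\bt'\to\bt_*$. The Jacobian of $(m(s,\bt))_s$ has full column rank at $\bt_*$, which proves the first claim.

The first-order condition at $\bt'$ now gives $\sum_s\rho_s(\bt')\bm g(s)=O(n^{-3/2})$. Consequently,
\[
\sum_{s\preceq x}\rho_s(\bt')=\sum_sq_x(s)\rho_s(\bt')+O(n^{-3/2}).
\]
Expand $m(s,\bt')$ to second order. The coefficient $\sum_s\pi'_sq_x(s)\bm g(s)$ of the linear term is $O(n^{-1/2})$, because $E[q_x\bm g]=0$. We may therefore replace $\bt'-\bt_*$ by $\bm\delta$ in both terms, and $\pi'$ by $\pi$ in the quadratic term.
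\end{proof}

\subsection{Proof of Proposition~\ref{prop:local}}

\begin{proof}
Take $a=0$ in the first three steps.

\textit{(i) The statistic.} Let $\varepsilon'=\varepsilon+w/\sqrt n+f_n(X)/n$, $\bm\delta=2n^{-1}\sum_i\bm v_i$, and $\bm D=2n^{-1}\sum_i\bm d_i$. Apply Lemma~\ref{lem:ls} with $\pi'_s=\Pn\ind\{X=s\}$ and $y_s=\Pn[\varepsilon'\ind\{X=s\}]$, so that $\bt'=\widehat{\bt}$. Its conditions follow from \eqref{eq:hoeffding}, \eqref{eq:cells}, and $E[w\mid X]=0$. Using \eqref{eq:hoeffding} again,
\[
\widehat R_n=\Pn r+\frac2{n^{3/2}}\sum_i\ell_i+\frac{\mu_f}n-\bm D^\top\bm\delta-\frac12\bm\delta^\top\bm C\bm\delta+o_p(n^{-1}).
\]
The two subtracted terms add up to $n^{-2}\sum_{i,j}h_{ij}=\Pn h-b/n+o_p(n^{-1})$. This proves (i).

\textit{(ii) The node averages.} Fix $x$ and suppress it. Let $y_{is}$ and $\pi_{is}$ be the node averages of $\varepsilon'\ind\{X=s\}$ and $\ind\{X=s\}$. With probability tending to one, $\widehat{\bt}$ is interior and $\Pn\widehat r=\widehat R_n=O_p(n^{-1})$. Hence
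\[
\widehat\psi_i=\sum_sq(s)y_{is}+\sum_s\{\widehat q(s)-q(s)\}y_{is}
-\sum_s\widehat q(s)\pi_{is}\{m(s,\widehat{\bt})-m(s,\bt_*)\}+O_2(n^{-1}).
\]
Here $\widehat q-q=O_p(n^{-1/2})$. By \eqref{eq:hoeffding}, the first sum is $\bar r_i+n^{-1/2}\ell_i+O_2(n^{-1})$ and the third is $\bm d_i^\top\bm\delta+O_2(n^{-1})$. By \eqref{eq:cells} and $E[q\bm g]=0$, the second is $\{\sum_s\pi_s\widehat q(s)\bm g(s)\}^\top\bm v_i+O_2(n^{-1})$. The identity $\sum_s\pi'_s\widehat q(s)\widehat{\bm g}(s)=0$ gives
\[
\sum_s\pi_s\widehat q(s)\bm g(s)=-\sum_s\widehat q(s)\{\pi'_s\widehat{\bm g}(s)-\pi_s\bm g(s)\}=-\bm D-\bm C\bm\delta+O_p(n^{-1}).
\]
Since $(\bm D+\bm C\bm\delta)^\top\bm v_i+\bm d_i^\top\bm\delta=n^{-1}\sum_jh_{ij}$, we obtain $\widehat\psi_i=\bar k_i+n^{-1/2}\ell_i+O_2(n^{-1})$.

The errors $\widehat{\bm v}_i-\bm v_i$ and $\widehat{\bm d}_i-\bm d_i$ are $O_2(n^{-1/2})$, and $\widehat{\bm C}-\bm C=O_p(n^{-1/2})$. All these quantities are uniformly bounded with probability tending to one. It follows that
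\begin{equation}\label{eq:plugin}
\max_{i<j}|\widetilde r_{ij}-r_{ij}|=O_p(n^{-1/2}),\qquad
\sum_{i,j}|\widehat h_{ij}-h_{ij}|^2=O_p(n),\qquad
\frac1n\sum_i|\widehat h_{ii}-h_{ii}|=o_p(1).
\end{equation}
The first bound gives the limit of $n^2\widehat V$.

\textit{(iii) The augmented draw.} Replace $\widetilde r$ and $\widehat h$ by $r$ and $h$ in \eqref{eq:aug}. By \eqref{eq:plugin}, this changes $nR_n^*$ by a quadratic form with conditional mean $o_p(1)$ and conditional variance $O_p(n^{-1})$. The resulting draw does not involve $w$ or $f_n$. The limit is therefore the baseline limit \eqref{eq:limit}. Lemma~\ref{lem:basic}(i) gives convergence of the quantile.

\textit{(iv) The null restriction.} Apply Lemma~\ref{lem:ls} to the population moments of the local sequence, with $\bm\delta=2E[a_1\bm v_1]/\sqrt n$. By \eqref{eq:cells},
\[
y_s=\pi_s\bm g(s)^\top\bm\delta+n^{-1}E[(a_1a_2\varepsilon_{12}+2a_1w_{12}+f(s))\ind\{X_{12}=s\}]+o(n^{-1}).
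\]
Also $\sum_s\pi'_sq(s)\bm g(s)=2E[a_1\bm d_1]/\sqrt n+O(n^{-1})$. Under $H_0$ every residual $\rho_s(\bt')$ is zero. Multiplying the expansion by $n$ gives
\[
0=E[a_1a_2r_{12}]+2E[a_1\ell_1]+\mu_f-E[a_1a_2h_{12}].
\]

\textit{(v) The Gaussian case.} If $\kappa=0$, the $k_{ij}$ are independent, centered, and bounded given the nodes. For $a=0$, the conditional Lindeberg theorem shows that $n\Pn k$ converges to $N(0,2E[k_{12}k_{12}^\top])$, independently of the node sums. Part (i), \eqref{eq:lr}, and Le Cam's third lemma give the first limit for general $a$.

In $\sum_i\bar k_i\bar k_i^\top$, the products of distinct dyads contribute mean zero and variance $O(n^{-1})$. The same is true of the cross term $n^{-1/2}\sum_i\ell_i\bar k_i^\top$. Part (ii) therefore yields
\begin{equation}\label{eq:S}
n^2\widehat S\to_p4E[\ell_1\ell_1^\top]+4E[k_{12}k_{12}^\top].
\end{equation}
Finally, $k_{12}$ is orthogonal to functions of $(U_1,U_2)$. Thus $E[r_{12}r_{12}^\top]=E[k_{12}k_{12}^\top]+E[h_{12}h_{12}^\top]$, which completes the proof.
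\end{proof}

\section{The Linear Model}\label{app:linear}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
\textit{(i) Reduction to one dimension.} Setting $\omega=0$ gives a regular baseline, and \eqref{eq:linear} is a local null with $a=f_n=0$. On the support $\{-2,0,2\}$,
\[
\ind\{X\le-2\}+\ind\{X\le0\}=1-X/2.
\]
Hence $\widehat q_0=-\widehat q_{-2}$ and $\widehat q_2=0$ whenever $\widehat{\bm Q}$ is nonsingular. At an interior fit, the residual process and the augmented draw are multiples of $e=(1,-1,0)^\top/4$, and $\widehat S-\widehat V=\widehat t\,ee^\top$ for a scalar $\widehat t$.

If $\widehat t<0$, every positive-semidefinite matrix has error at least $|\widehat t|/16$ on the diagonal. The zero matrix attains this error and has the smallest Frobenius norm. Thus the projection is $\max\{\widehat t,0\}ee^\top$, and the KS and CvM tests coincide.

\textit{(ii) The limits.} Since $\ind\{X_{ij}=-2\}=(1-B_i)(1-B_j)/4$, we have $q_x(X_{ij})=B_iB_je(x)$. Also $\bm Q=\operatorname{diag}(1,2)$, $\bm C=0$, and
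\[
\bm v_i=\sigma\lambda(A_i,A_iB_i/2)^\top,\qquad \bm d_i(x)=(0,B_i)^\top e(x).
\]
Substitution in \eqref{eq:h} gives
\[
h_{ij}=\sigma\lambda(A_i+A_j)B_iB_j\,e,\qquad k_{ij}=\sigma\eta_{ij}B_iB_j\,e,\qquad \ell_i=\sigma\omega A_i'\,e.
\]
In particular, $\kappa=b=0$. Apply Proposition~\ref{prop:local}(iii) and (v). As multiples of $\sigma e/n$, the residual process, the augmented draw, and the corrected draw are asymptotically centered normal, with respective variances
\[
2+4\omega^2,\qquad 2,\qquad \max\{2+4\omega^2-4\lambda^2,0\}.
\]
This proves \eqref{eq:size}. The ratio under its square root decreases on $[0,\lambda]$ and increases on $[\lambda,\infty)$ when $\lambda>0$, so the maximum is at $\omega=\lambda$.

\textit{(iii) Other rules.} Take $\omega=\lambda$. Both $nc_{C,n}$ and $nc_{A,n}$ converge to $\sqrt2\sigma z\|e\|$. Choose $\sigma$ to make this equal to $s$. Then $nT_n\weak(s/z)\sqrt{1+2\lambda^2}\,|Z|$ with $Z$ standard normal. If $\bar F$ bounds the subsequence of $F_n$ near $(s,s)$, the local size is at least $P\{(s/z)\sqrt{1+2\lambda^2}\,|Z|>\bar F\}$. This tends to one as $\lambda\to\infty$.
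\end{proof}

\section{The General Bound and Its Converse}\label{app:half}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
\textit{(i) A null for each change in the node law.} Let $a$ be bounded with mean zero, and put $\bm t=2E[a_1\bm v_1]$. Assumption~\ref{ass:base}(iv) gives
\[
E[(a_1+a_2)\varepsilon_{12}\ind\{X_{12}\preceq x\}]=E[\bm g^\top\bm t\,\ind\{X\preceq x\}]
\]
for all $x$. Orthants determine finite signed measures, so $E[(a_1+a_2)\varepsilon_{12}\mid X_{12}]=\bm g(X_{12})^\top\bm t$. Under the changed node law, the conditional mean of $\varepsilon_{12}$ given $X=X_{12}$ is therefore
\[
e_n(X)=\frac{n^{-1/2}\bm g(X)^\top\bm t+n^{-1}E[a_1a_2\varepsilon_{12}\mid X]}{1+n^{-1/2}E[a_1+a_2\mid X]+n^{-1}E[a_1a_2\mid X]}.
\]
Set $f_n=n\{m(\cdot,\bt_*+\bm t/\sqrt n)-m(\cdot,\bt_*)-e_n\}$. By Taylor expansion and boundedness, $f_n$ converges uniformly to
\[
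f(X)=\tfrac12\bm t^\top\bm H(X)\bm t+E[a_1+a_2\mid X]\,\bm g(X)^\top\bm t-E[a_1a_2\varepsilon_{12}\mid X].
\]
Consequently,
\[
\mu_f=\tfrac12\bm t^\top\bm C\bm t+2E[a_1\bm d_1]^\top\bm t-E[a_1a_2r_{12}]=-\kappa[a].
\]
Let $P_{0,n}$ be the local sequence with this $a$ and $f_n$, and with $w=0$. It is a local null by construction. Let $P_{1,n}$ use the same $f_n$ and the baseline node law. The observations are the same function of the latent variables under both sequences.

\textit{(ii) Choice of direction.} Choose a linear functional $\Psi$ with $|\Psi(z)|\le\|z\|$ and $\Psi(\kappa)\ne0$. For KS, use evaluation at a point. For CvM, use the inner product with a suitable unit vector of $L_2(F_X)$. The kernel $\Psi(\kappa)$ is bounded, symmetric, and has zero conditional mean given either node. Changing the sign of $\Psi$ if necessary, its largest eigenvalue $\lambda_1$ is positive, with finite multiplicity $J$. A corresponding unit eigenfunction $\phi$ is bounded and has mean zero.

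Take $a=\gamma\phi$ with $\gamma>1$. Then $\Psi(\mu_f)=-\lambda_1\gamma^2$, so $P_{1,n}$ is a local alternative.

\textit{(iii) Benchmark acceptance probability.} By \eqref{eq:limit}, $\Psi(\T)$ is the sum of a constant, an independent normal variable, and $\sum_j\lambda_j(Z_j^2-1)$, where $\sum_j\lambda_j^2<\infty$. Evaluate its moment generating function at $u=(1-\gamma^{-2})/(2\lambda_1)$. Each eigenvalue contributes $e^{-u\lambda_j}(1-2u\lambda_j)^{-1/2}$. The $J$ leading factors are at most $\gamma$ each. The product of the remaining factors is bounded uniformly in $\gamma$. Markov's inequality gives
\[
P\{\|\T+\mu_f\|\le c\}\le P\{\Psi(\T)\ge\lambda_1\gamma^2-c\}\le C\gamma^Je^{-\gamma^2/2},
\]
with $C$ independent of $\gamma$.

\textit{(iv) Change of measure.} Under $P_{0,n}$, the log likelihood ratio \eqref{eq:lr} converges to $N(\gamma^2/2,\gamma^2)$. For $\epsilon>0$,
\[
P_{0,n}(\text{accept})\le P_{0,n}\{L_n>\gamma^2/2-\epsilon\gamma\}+e^{\gamma^2/2-\epsilon\gamma}P_{1,n}(\text{accept}).
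\]
The power assumption bounds the upper limit of the right side by $\Phi(\epsilon)+C\gamma^Je^{-\epsilon\gamma}$. Let $\gamma\to\infty$ and then $\epsilon\downarrow0$. The local size is at least $1/2$.
\end{proof}

\subsection{The net test}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
By \eqref{eq:plugin}, $\widehat b\to_pb$ and $\Pn(\widehat k\,\widehat k^\top)\to_pE[k_{12}k_{12}^\top]$. In particular, $\widehat\nu^2\to_p\nu^2=E|k_{12}|^2>0$. Proposition~\ref{prop:local}(ii) gives $\widehat s=O_p(1)$. Let $K_x=(k_{ij}(x))$, with zero diagonal. By \eqref{eq:plugin}, its estimate differs from it by $O_p(\sqrt n)$ in Frobenius norm.

\textit{(i) The case $\kappa=0$.} For $a=0$, a term of $E\tr K_x^4$ vanishes unless each of its dyads is repeated. There are $O(n^3)$ remaining terms. Thus $\widehat\Lambda=O_p(n^{3/4})$ along every local sequence, and Step 3 is used with probability tending to one.

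By \eqref{eq:S} and Lemma~\ref{lem:basic}(ii)--(iii), $n$ times the net draw converges to $N(b,\Sigma)$. Under a local null this is also the limit of $n\widehat R_n$, by Proposition~\ref{prop:local}(iv)--(v). Lemma~\ref{lem:basic}(i) gives limiting rejection probability $\alpha$. Under a local alternative, $\ell=0$ and $N(b,\Sigma)$ is the law of $\T$. The local power is then $P\{\|\T+\mu_f\|>c_\alpha\}$.

\textit{(ii) The case $\kappa\ne0$.} Choose $x$ and a unit eigenfunction $\phi$ of $\kappa(x)$ with nonzero eigenvalue. The Rayleigh quotient of $K_x/n$ at $(\phi(U_i))_i$ converges to that eigenvalue. Hence Step 2 is used with probability tending to one.

Fix a local null, and compute expectations in this paragraph under its law. The array $k_{ij}+n^{-1/2}(\ell_i+\ell_j)$ has mean $-\mu_f/n$, by Proposition~\ref{prop:local}(iv). Write its Hoeffding decomposition as
\[
-\mu_f/n+n^{-1/2}(\ell_i'+\ell_j')+k'_{ij}.
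\]
The $\ell_i'$ are centered and bounded uniformly in $n$. The remainder $k'_{ij}$ is centered given either node, and its second moment tends to $\nu^2$. Let $s_n^2$ be the second moment of $\ell_1'$. Proposition~\ref{prop:local}(i)--(ii) and the law of large numbers give
\[
n\widehat R_n-\widehat b=\frac2{\sqrt n}\sum_i\ell'_i+n\Pn k'+o_p(1),\qquad
s_n\le\widehat s+\Big(\sum_i|\bar k'_i|^2\Big)^{1/2}+o_p(1).
\]
Apply \eqref{eq:second} and Markov's inequality to each relation. With probability at least $1-\alpha-o(1)$,
\[
|n\widehat R_n-\widehat b|\le\sqrt{2/\alpha}\,(2s_n+\sqrt2\nu)+o(1),\qquad
s_n\le\widehat s+\sqrt{2/\alpha}\,\nu+o(1).
\]
Since $2\sqrt{2/\alpha}<6/\alpha$ and $4/\alpha+2/\sqrt\alpha<6/\alpha$, the upper limit of the rejection probability is at most $\alpha$.

Under a local alternative, $n\widehat R_n-\widehat b-\mu_f=n\Pn k+o_p(1)$ and $\widehat s^{\,2}=\sum_i|\bar k_i|^2+o_p(1)$. These leading terms are tight and do not involve $f$. The local power therefore tends to one as $\|\mu_f\|\to\infty$.
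\end{proof}

\section{The Three-Parameter Model}\label{app:zeroone}

\begin{proof}[Proof of Theorem~\ref{thm:zeroone}]
\textit{(i) A family of baselines.} The parameters are $c>0$, $\beta\ge0$, $\sigma\in(0,1]$, an integer $M\ge1$, and a finite set $\calK\subset\{x_4,x_5,\ldots\}$ containing $x_4$. Put
\[
y_l=\Big(\frac12+\frac l{2M},\ 1-\frac l{2M}\Big),\qquad l=1,\ldots,M.
\]
These points are pairwise incomparable, and each lies above all of $x_0,x_1,\ldots$.

Node $i$ has type $W_i$, equal to $0$ with probability $1/2$, to $-1$ with probability $1/4$, and to each $l\in\{1,\ldots,M\}$ with probability $1/(4M)$. It also has independent symmetric signs $S_{i1},S_{i2},S_{i3}$. Let
\[
\bm A_i=(S_{i1}/\sqrt2,\ S_{i2}/\sqrt2,\ \sqrt{2c}\,S_{i3})^\top.
\]
Set $Y_{ij}=Y^0_{ij}+\sigma\eta_{ij}$, with independent symmetric signs $\eta_{ij}$. Define $(X_{ij},Y^0_{ij})$ symmetrically by the following table, making the uniform choices independently across dyads.
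\begin{center}
\begin{tabular}{lll}
\toprule
Types&$X_{ij}$&$Y^0_{ij}$\\
\midrule
$W_i=W_j=0$&$x_0$&$-A_{i3}A_{j3}$\\
$W_i=0$, $W_j=-1$&$x_l$, with $l$ uniform on $\{1,2,3\}$&$A_{il}$\\
$W_i=0$, $W_j=l\ge1$&$y_l$&$2\beta\sqrt M A_{i1}S_{j1}$\\
$W_i\ne0$, $W_j\ne0$&uniform on $\calK$&$0$\\
\bottomrule
\end{tabular}
\end{center}
Each row has probability $1/4$. The null holds only at $\bt_*=0$. The gradient $\bm g$ is the vector of indicators of $x_1,x_2,x_3$, so
\[
q_x(X)=\ind\{X\preceq x,\ X\notin\{x_1,x_2,x_3\}\},\qquad
\bm d_i=0,\qquad \bm v_i=\ind\{W_i=0\}\bm A_i.
\]
At each support point $s$ other than these three, $E[Y_{12}\ind\{X_{12}=s\}\mid U_1]=0$. The baseline is therefore regular.

\textit{(ii) The limit.} Define a symmetric $2\times2$ matrix $\bm B_x$ by
\[
(\theta_1,\theta_2)\bm B_x(\theta_1,\theta_2)^\top=\sum_{s\in\calK,\ s\preceq x}\pi_sm(s,\bt).
\]
Let $\bm\phi_i=2(v_{i1},v_{i2})^\top$ and $\chi_{il}=2\sqrt MS_{i1}\ind\{W_i=l\}$. The functions $\phi_{i1},\phi_{i2},\chi_{i1},\ldots,\chi_{iM}$ are centered and orthonormal. Every $x\in\calG$ lies above $x_0$. Thus $\bm C(x)=\operatorname{diag}(2\bm B_x,-1/2)$ and
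\[
h_{ij}(x)=\bm\phi_i^\top\bm B_x\bm\phi_j-v_{i3}v_{j3}.
\]
The term $-v_{i3}v_{j3}$ also appears in $r_{ij}(x)$, through the first row of the table. It cancels in the net mark:
\[
k_{ij}(x)=-\bm\phi_i^\top\bm B_x\bm\phi_j+\frac\beta2\sum_{y_l\preceq x}(\phi_{i1}\chi_{jl}+\phi_{j1}\chi_{il})+\sigma\eta_{ij}q_x(X_{ij}).
\]
The bias is $b(x)=c-\tr\bm B_x$.

Choose $\gamma>0$ with $e^{K\gamma^2}-1\le4\epsilon^2$. Let $f(s)=\gamma^2m(s,(1,0,0)^\top)$ for $s\in\calK$, and let $f=0$ elsewhere. Along $Y+f(X)/n$, Proposition~\ref{prop:local} shows that $n\widehat R_n(x)$ converges, jointly in $x$, to
\begin{equation}\label{eq:example}
\T(x)+\mu_f(x)=c+\gamma^2(\bm B_x)_{11}-\bm Z^\top\bm B_x\bm Z+\beta Z_1\sum_{y_l\preceq x}\zeta_l+\sigma G(x).
\end{equation}
Here $Z_1,Z_2,\zeta_1,\ldots,\zeta_M$ are independent standard normals. The vector $G$ is independent of them and centered normal, with covariance $2E[q_xq_y]$. Setting $\gamma=0$ gives $\T$.

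\textit{(iii) Nearby nulls.} For $t\in(0,K]$, take $a_i=\sqrt t\,\gamma\phi_{i1}$ and the outcome $Y+tf(X)/n$. The new node law changes only the distribution of $S_{i1}$ for type $0$. It makes the mean of $A_{i1}$ for that type equal to $\gamma\sqrt{t/n}$. The conditional mean of the outcome is then $\gamma\sqrt{t/n}$ at $x_1$, equals $tf(s)/n$ on $\calK$, and is zero elsewhere. Hence $H_0$ holds at $\bt=(\gamma\sqrt{t/n},0,0)^\top$.

The chi-square divergence between the two laws of $(U_1,\ldots,U_n)$ is
\[
(1+t\gamma^2/n)^n-1\le4\epsilon^2.
\]
Their total variation distance is thus at most $\epsilon$. The conditional law of the observations given the nodes is the same under the null and the alternative. This proves part (ii) of the theorem for every choice of the remaining parameters.

\textit{(iv) The first-order critical value.} In both designs below, each evaluation point lies above at most one $y_l$, and $\bm B_x$ has Frobenius norm at most one. At these points,
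\[
c^2\le E[r_{12}(x)^2]\le c^2+\beta^2/2+1,\qquad E[k_{12}(x)^2]\le\beta^2/2+2.
\]
Along the alternative, \eqref{eq:diag} and Proposition~\ref{prop:local}(ii) therefore give
\[
n^2[\widehat S-\widehat V]_+(x,x)\le4\sum_i\bar k_i(x)^2+\beta^2+2+o_p(1).
\]
The same bound holds for $n^2\widehat S(x,x)$. By \eqref{eq:second}, the right side without its remainder has limiting mean at most $10(1+\beta^2)$.

Bound the squared KS norm of a draw by the sum of its squares over $\calG$, using Lemma~\ref{lem:basic}(ii). Apply Markov's inequality first conditionally and then unconditionally. This gives
\begin{equation}\label{eq:firstsmall}
\limsup_nP\{nc_{C,n}\ge c\}\le\frac{10J(1+\beta^2)}{\alpha c^2},
\end{equation}
where $J=|\calG|$ for KS and $J=1$ for CvM. The uncorrected critical value obeys the same bound.

\textit{(v) The KS design.} Take $M=1$, $\beta=0$, and $\calK=\{x_4,\ldots,x_{2L+3}\}$. Put $\pi=1/(8L)$ and $\bm u_l=(\cos l,\sin l)^\top$. Consecutive terms in the definition of $\bm B_x$ cancel. As $x$ ranges over $\calG$, its values are $0$ and $\pi\bm u_l\bm u_l^\top$, $0\le l<L$.

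The vectors $\bm u_l$ are dense in the unit circle. Almost surely, a unit vector orthogonal to $\bm Z$ has nonzero first coordinate. Hence, almost surely, $|\bm u_l^\top\bm Z|<\gamma|\cos l|$ for some $l$. We can therefore choose $L$, and then $\Delta>0$, so that
\[
P\Big\{\max_{l<L}\pi\big[\gamma^2\cos^2l-(\bm u_l^\top\bm Z)^2\big]>3\Delta\Big\}\ge1-\epsilon/3.
\]
Next choose $\sigma$ so that $P\{\sigma\|G\|>\Delta\}\le\min\{\epsilon,\alpha\}/3$. Finally, choose $c$ so large that $P\{|\bm Z|^2>c\}\le\alpha/3$ and the bound in \eqref{eq:firstsmall} is at most $\epsilon/3$.

With probability at least $1-2\alpha/3$, we have $\|\T\|\le c+\Delta$. Thus $nc_{A,n}\to_pc_\alpha\le c+\Delta$. By \eqref{eq:example}, $\|\T+\mu_f\|>c+2\Delta$ with probability at least $1-2\epsilon/3$. Together with \eqref{eq:firstsmall}, this gives local power at least $1-\epsilon$.

\textit{(vi) The CvM design.} Take $\calK=\{x_4\}$, an integer $c$, $M=c^2$, $\beta=\sqrt c$, and $\sigma=1/c$. Then $\bm B_x=\operatorname{diag}(1/4,0)$ at $x_4$ and at each $y_l$, and $\bm B_x=0$ at the other support points. Write $\Delta=(\gamma^2-Z_1^2)/4$. Without the term $\sigma G$, the squared norm of \eqref{eq:example} is
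\begin{align*}
&\frac{c^2}2+\frac{(c+\Delta)^2}4+\frac1{4M}\sum_{l=1}^M(c+\Delta+\sqrt cZ_1\zeta_l)^2\\
&\qquad=c^2+c\Delta+\frac{\Delta^2}2+\frac{(c+\Delta)\sqrt cZ_1}{2M}\sum_l\zeta_l+\frac{cZ_1^2}{4M}\sum_l\zeta_l^2
=c^2+\frac{c\gamma^2}4+O_p(\sqrt c)
\end{align*}
as $c\to\infty$. The two terms proportional to $cZ_1^2$ cancel. Since $E\|G\|^2\le2$, restoring $\sigma G$ changes the norm by $O_p(1/c)$. Therefore
\[
\|\T\|-c\to_p0,\qquad \|\T+\mu_f\|-c\to_p\gamma^2/8.
\]
For large $c$, it follows that $c_\alpha<c+\gamma^2/16$, while $\|\T+\mu_f\|>c+\gamma^2/16$ with probability at least $1-\epsilon/2$. The bound in \eqref{eq:firstsmall} is $O(1/c)$. Fixing a sufficiently large $c$ gives local power at least $1-\epsilon$.

\textit{(vii) Consequences for all tests.} By step (iii), the rejection probabilities of any test under an alternative and its associated local null differ by at most $\epsilon$. Local size at most $\alpha$ thus implies local power at most $\alpha+\epsilon$. Local power at least $1-\epsilon$ implies local size at least $1-2\epsilon$. Model \eqref{eq:model} does not depend on $\epsilon$, so letting $\epsilon\downarrow0$ proves the last assertion.
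\end{proof}

\end{document}
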